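# Sharp limits on what an initial estimator can do for the S-nonnegative garrote at the normal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The S-nonnegative garrote, defined as a global minimizer, depends on an initial estimator. This paper optimizes over all initial estimators, in the linear model with normal errors and a fixed number of normal covariates. Fix a regularization parameter small enough to retain the relevant covariates, and measure bias from the garrote's uncontaminated value. As the contamination fraction tends to zero, the smallest squared maximum bias over Fisher consistent initial estimators is exactly one half of that obtained by starting from the true coefficients. One initial estimator attains this bound and also gives the garrote a bounded influence function, which no Fisher consistent initial estimator with bounded influence can do. For data-dependent regularization we also find the exact optimal local asymptotic minimax risk in prediction. With a 50% breakdown loss and any consistent initial estimator, the efficiency stays below 50%.

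Key words and Phrases: efficiency, influence function, initial estimator, maximum bias, nonnegative garrote, S-estimation, statistical dimension.

## 1 Introduction

Many variable selection methods for linear regression have two stages, in which an initial estimate determines the penalty on each coefficient. Examples are the nonnegative garrote (Breiman, 1995) and the adaptive Lasso (Zou, 2006). Robust methods of this kind include the S-nonnegative garrote (Gijbels and Vrinssen, 2015), the adaptive MM-Lasso (Smucler and Yohai, 2017), adaptive PENSE (Kepplinger, 2023) and the adaptive $\tau$-Lasso (Mozafari-Majd and Koivunen, 2023).

Existing theory describes what the second stage inherits from a given first stage. Gijbels et al. (2017) bound the breakdown point of the S-nonnegative garrote, and compute its influence function, in terms of those of the initial estimator. Other inheritance results for the breakdown point are given by Smucler and Yohai (2017) and Shin and Park (2026). Influence functions of penalized estimators are also derived by Öllerer et al. (2015), Avella-Medina (2017) and Mozafari-Majd and Koivunen (2023).

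For unpenalized S-estimators (Rousseeuw and Yohai, 1984) the limits are known. Their maximum bias under a fraction $\epsilon$ of outliers was found by Martin et al. (1989), and for non-elliptical designs by Berrendero and Zamar (2001). At the normal model it has order $\sqrt\epsilon$, and Yohai and Zamar (1997) use the leading constant as a measure of local robustness. Hössjer (1992) showed that their normal efficiency is at most 0.33 when the breakdown point is 50%. These results do not bound the garrote, because its initial estimator may use the data in any way. To our knowledge, the optimum over initial estimators has not been determined for either criterion.

In this paper we determine both optima at the normal model, which is described in Section 2. Section 3 shows that, for a fixed small regularization parameter, the best initial estimator halves the leading constant of the squared maximum bias, compared with an initial estimator that outliers cannot move. The factor is the same in every dimension. Section 4 shows that the same initial estimator makes the influence function bounded. Section 5 gives the optimal efficiency. All proofs are in Section 6.

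## 2 The S-nonnegative garrote with an arbitrary initial estimator

The following assumptions hold throughout.

**Assumption 2.1.** *The distribution $F$ of $(X,Y)$ is given by $Y=X^T\beta+\sigma N$, where $X\sim N_p(0,\Sigma)$ and $N\sim N(0,1)$ are independent, $\Sigma$ is positive definite, $\sigma>0$ and $\beta\neq0$.*

**Assumption 2.2.** *The loss $\rho$ is even and twice continuously differentiable, with $\rho(0)=0$. For some $d_0>0$ it is strictly increasing on $[0,d_0]$ and equal to 1 on $[d_0,\infty)$.*

Tukey's biweight, normalized to have maximum 1, is an example. Put
$$\psi=\rho',\qquad b=E\rho(N),\qquad \mu=E\{N\psi(N)\},\qquad e=\mu^2/E\psi^2(N).$$
Thus $e$ is the normal efficiency of the S-estimator. Let $\mathcal S=\{j:\beta_j\ne0\}$ have size $s$ and complement $\mathcal N$, and let $\Sigma_{\mathcal S}$ be the corresponding $s\times s$ block of $\Sigma$. Vectors indexed by $\mathcal S$ are padded with zeros when necessary. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A^2=v^TAv$.

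For a distribution $G$, the residual scale is
$$\sigma_G(\theta)=\inf\Big\{v>0:\int\rho\Big(\frac{y-x^T\theta}{v}\Big)\,dG\le b\Big\}.$$
Given an initial value $w\in\mathbb R^p$ and $\lambda>0$, the S-nonnegative garrote minimizes
$$Q(\theta)=\sigma_G(\theta)+\lambda\sum_{j=1}^pc_j\quad\text{over}\quad \mathcal O(w)=\{\theta:\theta_j=c_jw_j,\ c_j\ge0\},\tag{1}$$
with $c_j=0$ if $w_j=0$. The penalty is linear on the convex set $\mathcal O(w)$. The set $\mathcal T(G,w)$ of global minimizers is nonempty, because the scale is lower semicontinuous and the penalty is coercive. Our results hold for every way of breaking ties.

At the model,
$$\sigma_F(\theta)=t(\theta):=\big(\sigma^2+\|\theta-\beta\|_\Sigma^2\big)^{1/2},$$
which has a positive definite Hessian everywhere.

Now let $G=(1-\epsilon)F+\epsilon H$ with $0<\epsilon<\min(b,1-b)$. Put $g(v)=E\rho(vN)$ for $v>0$, and define the decreasing function $\gamma(q)=g^{-1}\{(b-\epsilon q)/(1-\epsilon)\}$ on $[0,1]$. The scale equation becomes
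$$\sigma_G(\theta)=\frac{t(\theta)}{\gamma(\bar q)},\qquad \bar q=\int\rho\Big(\frac{y-x^T\theta}{\sigma_G(\theta)}\Big)\,dH\in[0,1].\tag{2}$$
Comparison with $\theta=0$ in (1) gives $t(\theta)\le t(0)\gamma(0)/\gamma(1)$ on $\mathcal T(G,w)$. For these $\epsilon$ the bias is therefore finite whatever the initial estimator, and the question is how small it can be.

## 3 Maximum bias

In this section and the next, $\lambda$ is fixed, as in the robustness analysis of Gijbels et al. (2017).

**Assumption 3.1.** *The unique element $\theta^*$ of $\mathcal T(F,\beta)$ satisfies $\theta_j^*\ne0$ for all $j\in\mathcal S$.*

This holds for all sufficiently small $\lambda$. An initial functional $W$ is Fisher consistent if $W(F)=\beta$ at every $F$ of Assumption 2.1. Let $T_W(G)\in\mathcal T(G,W(G))$ be the resulting garrote, so that $T_W(F)=\theta^*$. Its maximum bias is
$$B_W(\epsilon)=\sup_H\|T_W(G)-\theta^*\|,\qquad G=(1-\epsilon)F+\epsilon H.$$
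Let $M$ be the $\mathcal S\times\mathcal S$ block of $\nabla^2t(\theta^*)$ and let $m$ be its smallest eigenvalue. Put
$$k=t(\theta^*)/\mu,\qquad \kappa=2k/m.$$

**Theorem 3.1.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold, and let $\epsilon\downarrow0$.*

1. *For every $r<\sqrt{\kappa/2}$ and all small $\epsilon$, there is a two-point distribution $H$ such that*
$$\|\theta-\theta^*\|>r\sqrt\epsilon\qquad\text{for all }w\in\mathbb R^p\text{ and all }\theta\in\mathcal T(G,w).$$
*Hence $\liminf B_W(\epsilon)^2/\epsilon\ge\kappa/2$ for every Fisher consistent $W$.*

2. *There is a Fisher consistent functional $W^*$, whose definition involves neither $F$ nor $\epsilon$, such that*
$$B_{W^*}(\epsilon)^2/\epsilon\to\kappa/2.$$
*Uniformly in $H$, $W^*(G)=\beta+O(\sqrt\epsilon)$, and $T_{W^*}(G)$ has support $\mathcal S$ for small $\epsilon$.*

3. *If $\sup_H\|W(G)-\beta\|=o(\sqrt\epsilon)$, then $B_W(\epsilon)^2/\epsilon\to\kappa$. If $W$ is the S-functional, that is, a minimizer of $\sigma_G$, then $\liminf B_W(\epsilon)^2/\epsilon\ge\kappa$.*

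In the first part a single contamination defeats all initial values at once. The bound therefore also applies to an initial estimator that knows $F$ and $H$. The last part covers the ideal choice $W\equiv\beta$, so the most robust initial estimator is not the best one. The optimal initial estimator must move with the outliers in order to offset their effect on the scale.

For example, take $p=1$, $\Sigma=\sigma=1$, $\beta=2$ and $\lambda=0.5$, as in the illustrations of Gijbels et al. (2017). Then $t(\theta^*)^2=16/15$ and $\kappa=2t(\theta^*)^4/\mu$. The biweight with $b=1/2$ has $\mu\approx0.39$. The maximum bias is about $2.4\sqrt\epsilon$ when starting from the true coefficient, and about $1.7\sqrt\epsilon$ at best.

The gain concerns stability around $\theta^*$, which is also what the influence function measures. It does not extend to the distance from $\beta$. Recall that the maximum bias of the S-estimator in the norm $\|\cdot\|_\Sigma$ is
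$$B_S(\epsilon)=\sigma\{\gamma(0)^2/\gamma(1)^2-1\}^{1/2}$$
(Martin et al., 1989).

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold, $0<\epsilon<\min(b,1-b)$, and $\beta_j^2\ge2(\Sigma^{-1})_{jj}B_S(\epsilon)^2$ for some $j$. For every $r<B_S(\epsilon)$ there is a point mass $H$ such that $\|\theta-\beta\|_\Sigma>r$ for all $\lambda>0$, all $w$ and all $\theta\in\mathcal T(G,w)$.*

## 4 Influence function

For $P_0=(x_0,y_0)$ let $G_\epsilon=(1-\epsilon)F+\epsilon\delta_{P_0}$. The influence function $\mathrm{IF}(P_0,T,F)$ is the right derivative of $T(G_\epsilon)$ at zero.

**Theorem 4.1.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold.*

1. *The influence function of $T_{W^*}$ exists and is bounded over all $P_0\in\mathbb R^{p+1}$.*

2. *If $W$ is Fisher consistent and $T_W$ has a bounded influence function, then for $j\in\mathcal S$ the influence function of $W_j$ exists, and*
$$\mathrm{IF}(P_0,W_j,F)=-\frac{\beta_j^2}{\lambda\mu}\,\psi\Big(\frac{y_0-x_0^T\theta^*}{t(\theta^*)}\Big)x_{0j}+O(1)$$
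*uniformly in $P_0$. In particular, it is unbounded.*

After their Theorem 6.1, Gijbels et al. (2017) remark that an unbounded influence function of the initial estimator is passed on to the garrote. Theorem 4.1 shows that this is not always so. The two unbounded terms in their formula can cancel, and at the normal model this is the only way to obtain bounded influence.

Although $T_{W^*}$ has finite gross-error sensitivity, its maximum bias still has order $\sqrt\epsilon$. The functional $W^*$ is constructed to show sharpness and is not proposed as a practical algorithm.

## 5 Efficiency

We now observe an uncontaminated sample of size $n$. Let $\widehat\beta_n$ minimize (1) at the empirical distribution, with arbitrary statistics $w_n\in\mathbb R^p$ and $\lambda_n>0$. All selections are assumed measurable. For $h\in\mathbb R^s$ put $\beta_h=\beta+\sigma\Sigma_{\mathcal S}^{-1/2}h/\sqrt n$. The local asymptotic minimax risk in prediction is
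$$R=\lim_{L\to\infty}\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{\|h\|\le K}E_{\beta_h}\min\big\{L,\ n\|\widehat\beta_n-\beta_h\|_\Sigma^2/\sigma^2\big\}.$$
When $\mathcal S$ is known, least squares has $R=s$ and the S-estimator has $R=s/e$. We call $s/R$ the efficiency.

Let $D=\operatorname{diag}(\operatorname{sign}\beta_{\mathcal S})$. The cone $\mathcal C=\Sigma_{\mathcal S}^{1/2}D[0,\infty)^s$ is isometric to the cone generated by the terms $\beta_jX_j$. Its statistical dimension (Amelunxen et al., 2014) is
$$\delta=E\|\Pi_{\mathcal C}\mathbf N\|^2,$$
where $\mathbf N\sim N_s(0,I)$ and $\Pi$ denotes projection.

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

1. *The minimum of $R$ over all sequences $(w_n,\lambda_n)$ is $s+(e^{-1}-1)\delta$.*
2. *The minimum over sequences with $w_n\to\beta$ in probability is $s+(e^{-1}-1)(s-\tfrac12)$.*
3. *For fixed $\Sigma$ and $\mathcal S$, the average of $\delta$ over the $2^s$ sign patterns of $\beta_{\mathcal S}$ is $s/2$.*

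*Each minimum is attained by a procedure that does not depend on $F$ and is consistent in variable selection.*

With a consistent initial estimator, the efficiency is thus at most
$$\frac{2e}{1+e},$$
however $\lambda_n$ is chosen. For arbitrary initial estimators the same bound holds at some sign pattern for every $\Sigma$, and at every sign pattern when $\Sigma_{\mathcal S}$ is diagonal.

If $b=1/2$, then $e\le0.33$ (Hössjer, 1992), and the bound is below $1/2$. For the biweight, $e\approx0.287$. The best efficiency with a consistent initial estimator is then about 0.45 for $s=1$ and 0.31 for $s=5$, even if the initial estimator is fully efficient.

## 6 Proofs of the theorems

### 6.1 Proof of Theorem 3.1

We first prove two lemmas. All remainders in this subsection are uniform in $H$. Write $d=\theta-\theta^*$ and $t^*=t(\theta^*)$, and put
$$q(\theta)=\int\rho\Big(\frac{y-x^T\theta}{t^*}\Big)\,dH,\qquad \Delta(\theta)=t(\theta)-t^*-\nabla t(\theta^*)^Td.$$
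When $w_j\beta_j>0$ for all $j\in\mathcal S$, put $a=(\lambda/w_j)_{j\in\mathcal S}$. By Assumption 3.1,
$$a^*:=(\lambda/\beta_j)_{j\in\mathcal S}=-\nabla_{\mathcal S}t(\theta^*).$$

**Lemma 6.1.** *For $\theta$ in a bounded set,*
$$\sigma_G(\theta)=t(\theta)+\epsilon k\{q(\theta)-b\}+O(\epsilon^2+\epsilon\|d\|).\tag{3}$$
*If also $w_j\beta_j>0$ on $\mathcal S$ and $\theta\in\mathcal O(w)$, then*
$$Q(\theta)=C+\Delta(\theta)+(a-a^*)^Td_{\mathcal S}+\epsilon kq(\theta)+P(\theta)+O(\epsilon^2+\epsilon\|d\|),\tag{4}$$
*where $C$ does not depend on $\theta$ and $P(\theta)=\sum_{j\in\mathcal N}c_j\{\lambda+w_j\partial_jt(\theta^*)\}$. For $w$ in a small fixed neighbourhood of $\beta$, we have $P\ge0$, and every $\theta\in\mathcal T(G,w)$ satisfies*
$$\Delta(\theta)\le\epsilon k+\|a-a^*\|\,\|d\|+O(\epsilon^2+\epsilon\|d\|),\tag{5}$$
$$\|d\|=O(\sqrt\epsilon+\|a-a^*\|),\qquad \|d_{\mathcal N}\|=O(\|w_{\mathcal N}\|).\tag{6}$$

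*Proof of Lemma 6.1.* Since $g(1)=b$ and $g'(1)=\mu$, equation (2) gives
$$\sigma_G(\theta)=t(\theta)\{1+\epsilon(\bar q-b)/\mu+O(\epsilon^2)\}.\tag{7}$$
The function $u\psi(u)$ is bounded, so $\rho(z/v)$ is Lipschitz in $\log v$, uniformly in $z$. Hence $\bar q=q(\theta)+O(\epsilon+\|d\|)$. This proves (3), and adding the penalty gives (4).

Let $w$ be near $\beta$. Then $w_{\mathcal N}$ is small, so $P\ge0$. A minimizer has $\lambda\sum_jc_j\le Q(0)=O(1)$. It therefore lies in a fixed bounded set and satisfies the second bound in (6). The inequality $Q(\theta)\le Q(\theta^*)$ gives (5). The first bound in (6) follows because $t$ is strongly convex on bounded sets. □

The next lemma is the source of the factor one half. An outlier that is fitted well by two minimizers is also fitted well by their midpoint. Two minimizers can therefore be far apart only if many outliers distinguish between them, and no outlier distinguishes more than half of all pairs.

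**Lemma 6.2.** *Let $\theta_1,\dots,\theta_J\in\mathcal T(G,w)$ be supported on $\mathcal S$ and lie within $O(\sqrt\epsilon)$ of $\theta^*$. If $\theta^*=\sum_i\pi_i\theta_i$ is a convex combination, then*
$$\sum_i\pi_i\|\theta_i-\theta^*\|_M^2\le\epsilon k+O(\epsilon^{3/2}).$$

*Proof of Lemma 6.2.* Let $\theta_{il}=(\theta_i+\theta_l)/2$. This point is feasible and the penalty is linear, so
$$\sigma_G(\theta_{il})\ge\tfrac12\{\sigma_G(\theta_i)+\sigma_G(\theta_l)\}.$$
By (3) and a Taylor expansion of $t$,
$$\tfrac18\|\theta_i-\theta_l\|_M^2\le\epsilon k\big[q(\theta_{il})-\tfrac12\{q(\theta_i)+q(\theta_l)\}\big]+O(\epsilon^{3/2}).$$
Put $\rho_i=\rho\{(y-x^T\theta_i)/t^*\}$. As $\rho(u)$ is nondecreasing in $|u|$, the loss at the midpoint is at most
$$\max(\rho_i,\rho_l)=\tfrac12(\rho_i+\rho_l)+\tfrac12|\rho_i-\rho_l|.$$
Consequently
$$\|\theta_i-\theta_l\|_M^2\le4\epsilon k\int|\rho_i-\rho_l|\,dH+O(\epsilon^{3/2}).\tag{8}$$

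For fixed $(x,y)$ let $\pi(v)=\sum_{i:\rho_i>v}\pi_i$. Since $0\le\rho_i\le1$,
$$\sum_{i,l}\pi_i\pi_l|\rho_i-\rho_l|=\int_0^12\pi(v)\{1-\pi(v)\}\,dv\le\tfrac12.$$
Multiply (8) by $\pi_i\pi_l$ and sum. The left side becomes $2\sum_i\pi_i\|\theta_i-\theta^*\|_M^2$, which proves the lemma. □

*Proof of Theorem 3.1.* Let $u$ be a unit eigenvector of $M$ with eigenvalue $m$. We use outliers of diverging leverage, as Martin et al. (1989) do. For $r_1>0$ define the points
$$P_\pm=\epsilon^{-1}\big(u,\ u^T\theta^*\pm r_1\sqrt\epsilon\big).$$
Their residuals at $\theta$ are $\epsilon^{-1}(\pm r_1\sqrt\epsilon-u^Td)$.

**1. Proof of the lower bound.** Take $0<r<r_1<\sqrt{\kappa/2}$, and let $H$ give mass $1/2$ to each of $P_\pm$. Suppose that $\theta\in\mathcal T(G,w)$ for some $w$, with $\|d\|\le r\sqrt\epsilon$. Put
$$z=u^Td/\sqrt\epsilon,\qquad \theta^\pm=\theta+(\pm r_1-z)\sqrt\epsilon\,u,\qquad \pi_\pm=\frac{r_1\pm z}{2r_1}.$$
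Then $\theta=\pi_+\theta^++\pi_-\theta^-$. For small $\epsilon$ the three points have the same nonzero signs on $\mathcal S$, and they agree on $\mathcal N$. Thus $\theta^\pm\in\mathcal O(w)$.

For small $\epsilon$ we also have $q(\theta)=1$ and $q(\theta^\pm)=1/2$. Optimality of $\theta$, linearity of the penalty and (3) give
$$0\le\pi_+\sigma_G(\theta^+)+\pi_-\sigma_G(\theta^-)-\sigma_G(\theta)=\tfrac\epsilon2\{m(r_1^2-z^2)-k\}+O(\epsilon^{3/2}).$$
The remainder is uniform in $\theta$ and does not involve $w$. Since $mr_1^2<k$, this is a contradiction for small $\epsilon$.

**2. Existence of a good initial value.** Consider initial values with $\operatorname{sign}w=\operatorname{sign}\beta$, parametrized by $a$, and write $\mathcal A(a)=\mathcal T(G,w)$. The function
$$\Psi(a)=\inf_{\theta\in\mathcal O(\beta)}\{\sigma_G(\theta)+a^T(\theta-\theta^*)\}$$
is concave, and finite near $a^*$. By Lemma 6.1, $\Psi(a^*)\ge t^*-O(\epsilon)$. For $a\ne a^*$, evaluation at $\theta^*-\sqrt\epsilon(a-a^*)/\|a-a^*\|$ gives
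$$\Psi(a)\le t^*-\sqrt\epsilon\,\|a-a^*\|+O(\epsilon).$$
A maximizer $\bar a$ of $\Psi$ over a small fixed closed ball around $a^*$ therefore satisfies $\|\bar a-a^*\|=O(\sqrt\epsilon)$. For small $\epsilon$ it is an interior point, so zero is a supergradient of $\Psi$ at $\bar a$.

Every $\theta\in\mathcal A(a)$ gives a supergradient $\theta-\theta^*$ at $a$. Hence $\mathcal A(a)=\{\theta^*+\nabla\Psi(a)\}$ wherever $\Psi$ is differentiable. At an interior point of the domain of a concave function, every supergradient is a convex combination of limits of gradients (Rockafellar, 1970, Theorem 25.6). We can thus write $\theta^*=\sum_i\pi_i\theta_i$, where each $\theta_i$ is a limit of unique minimizers along a sequence $a\to\bar a$.

By lower semicontinuity, $\theta_i\in\mathcal A(\bar a)$, and by (6), $\theta_i=\theta^*+O(\sqrt\epsilon)$. Lemma 6.2 now yields an index $i$ with
$$\|\theta_i-\theta^*\|^2\le\kappa\epsilon/2+O(\epsilon^{3/2}).$$
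Going far enough along the corresponding sequence, we obtain $w$ such that
$$\operatorname{sign}w=\operatorname{sign}\beta,\qquad \sup_{\theta\in\mathcal T(G,w)}\|\theta-\theta^*\|\le\sqrt{\kappa\epsilon/2}+O(\epsilon).\tag{9}$$

**3. Construction of $W^*$.** We next remove the dependence on the unknown $\theta^*$. For an arbitrary distribution $G$ of $Z=(X^T,Y)^T$, let $\nu_G(v)$ be the lower median of $|v^TZ|$ divided by the median of $|N|$. Following Gnanadesikan and Kettenring (1972), define
$$\Gamma(G)_{jl}=\tfrac14\{\nu_G(\mathbf e_j+\mathbf e_l)^2-\nu_G(\mathbf e_j-\mathbf e_l)^2\},$$
where the $\mathbf e_j$ are the coordinate vectors. If $\Gamma(G)$ is not positive definite, set $W^*(G)=0$. Otherwise let $\widetilde F=N_{p+1}(0,\Gamma(G))$, let $\widetilde\beta$ be its regression coefficient, and let $\widetilde\theta(G)$ be the unique element of $\mathcal T(\widetilde F,\widetilde\beta)$.

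If $G=\widetilde F$, set $W^*(G)=\widetilde\beta$. This makes $W^*$ Fisher consistent. If $G\ne\widetilde F$, choose $W^*(G)$ among the vectors $w$ with $\operatorname{sign}w=\operatorname{sign}\widetilde\theta(G)$ so that
$$\sup_{\theta\in\mathcal T(G,w)}\|\theta-\widetilde\theta(G)\|\tag{10}$$
is within $\|G-\widetilde F\|_\infty^2$ of its infimum. Here $\|\cdot\|_\infty$ is the supremum distance between distribution functions.

Let $G=(1-\epsilon)F+\epsilon H$. The medians move by $O(\epsilon)$, so $\Gamma(G)=\Gamma(F)+O(\epsilon)$ and $\|G-\widetilde F\|_\infty=O(\epsilon)$.

Near $\Gamma(F)$, the vector $\widetilde\theta$ is a smooth function of $\Gamma$ and has the signs of $\beta$. Indeed, the implicit function theorem solves the stationarity equations on $\mathcal S$ with $\theta_{\mathcal N}=0$. The remaining optimality conditions are $\lambda+\widetilde\beta_j\partial_j\sigma_{\widetilde F}\ge0$ for $j\in\mathcal N$, and they hold because $\widetilde\beta_j$ is small. These conditions are sufficient by convexity. In particular,
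$$\widetilde\theta(G)=\theta^*+O(\epsilon).\tag{11}$$

If $G=\widetilde F$, the required upper bounds are immediate. Otherwise (9)–(11) give
$$\|T_{W^*}(G)-\theta^*\|\le\sqrt{\kappa\epsilon/2}+O(\epsilon),$$
and $\theta=T_{W^*}(G)$ has support $\mathcal S$. Let $a$ correspond to $W^*(G)$. If $a\neq a^*$, comparing $\theta$ with $\theta-\sqrt\epsilon(a-a^*)/\|a-a^*\|$ in (4) gives $\|a-a^*\|=O(\sqrt\epsilon)$. Hence $W^*(G)=\beta+O(\sqrt\epsilon)$. Together with the lower bound, this proves part 2.

**4. Proof of part 3.** Let $w=\beta+o(\sqrt\epsilon)$. By (6), every minimizer has $d=O(\sqrt\epsilon)$ and $d_{\mathcal N}=o(\sqrt\epsilon)$. Then (5) gives $\frac12\|d_{\mathcal S}\|_M^2\le\epsilon k+o(\epsilon)$, so $\|d\|^2\le\kappa\epsilon+o(\epsilon)$.

For the reverse inequality take $0<r<r_1<\sqrt\kappa$ and $H=\delta_{P_+}$. A feasible $\theta$ with $\|d\|\le r\sqrt\epsilon$ has $q(\theta)=1$, so (4) gives $Q(\theta)\ge C+\epsilon k-o(\epsilon)$. On the other hand,
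$$Q(\theta^*+r_1\sqrt\epsilon\,u)=C+\tfrac12\epsilon r_1^2\,u^TMu+o(\epsilon),$$
which is smaller because $r_1^2u^TMu<2k$. Thus every minimizer has $\|d\|>r\sqrt\epsilon$.

For the S-functional, note that $\beta-\theta^*$ is nonzero and supported on $\mathcal S$. After a small change of the unit vector $u$, if necessary, we have both $u^T(\beta-\theta^*)\ne0$ and $r_1^2u^TMu<2k$. By (7), the minimizers of $\sigma_G$ lie within $O(\sqrt\epsilon)$ of $\beta$. In that region the residual of $P_+$ diverges, so (2) gives $\sigma_G=t/\gamma(1)$. Hence $W(G)=\beta$, and the preceding argument applies. □

### 6.2 Proof of Theorem 3.2

Take $0<r<r_1<B_S(\epsilon)$ and $v=\operatorname{sign}(\beta_j)\mathbf e_j/\sqrt{\Sigma_{jj}}$. Let $H$ be the point mass at $x_0=L\Sigma v$, $y_0=x_0^T\beta-Lr_1$.

Suppose a minimizer satisfies $\|\theta-\beta\|_\Sigma\le r$, and put $z=v^T\Sigma(\theta-\beta)$. The outlier has residual $-L(r_1+z)$, where $|z|\le r$. For large $L$, uniformly in such $\theta$, equation (2) gives $\sigma_G(\theta)=t(\theta)/\gamma(1)$.

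The point $\theta'=\theta-(r_1+z)v$ fits the outlier exactly, and
$$\|\theta'-\beta\|_\Sigma^2=\|\theta-\beta\|_\Sigma^2-z^2+r_1^2<2B_S(\epsilon)^2.$$
By Cauchy–Schwarz and the condition on $\beta_j$, the coordinate $\theta_j'$ has the sign of $\beta_j$. So $\theta'$ is obtained by moving $\theta_j$ towards zero without changing its sign. It is feasible and has a smaller penalty. Moreover,
$$\sigma_G(\theta')=\frac{t(\theta')}{\gamma(0)}\le\frac{t(\theta)(1+r_1^2/\sigma^2)^{1/2}}{\gamma(0)}<\frac{t(\theta)}{\gamma(1)}=\sigma_G(\theta).$$
This contradicts the optimality of $\theta$. □

### 6.3 Proof of Theorem 4.1

Fix $P_0$. By the implicit function theorem, $(\epsilon,\theta)\mapsto\sigma_{G_\epsilon}(\theta)$ extends to a twice continuously differentiable function near $(0,\theta^*)$.

**1.** There is a ball $U$ around $\theta^*$ in $\mathbb R^{\mathcal S}$ on which $\sigma_{G_\epsilon}$ is strictly convex for all small $\epsilon$. Put $a=-\nabla_{\mathcal S}\sigma_{G_\epsilon}(\widetilde\theta(G_\epsilon))$. Then $a\to a^*$, so (6) gives $\mathcal A(a)\subset U$ for small $\epsilon$. Strict convexity gives $\mathcal A(a)=\{\widetilde\theta(G_\epsilon)\}$. The infimum of (10) is therefore zero, and
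$$T_{W^*}(G_\epsilon)=\widetilde\theta(G_\epsilon)+O(\epsilon^2).$$
Each median in $\Gamma(G_\epsilon)$ has a right derivative at zero, and $\widetilde\theta$ is smooth in $\Gamma$. The influence function thus exists. It is bounded because (11) is uniform in $H$.

**2.** For small $\epsilon$ and $j\in\mathcal S$, the $j$th coordinate of $T_W(G_\epsilon)$ is nonzero. Stationarity gives
$$\lambda/W_j(G_\epsilon)=-\partial_j\sigma_{G_\epsilon}(T_W(G_\epsilon)).$$
The right side has a right derivative at zero, so $W_j(G_\epsilon)$ does too. By (7),
$$\partial_\epsilon\sigma_{G_\epsilon}(\theta)\big|_{\epsilon=0}=\frac{t(\theta)}{\mu}\Big\{\rho\Big(\frac{y_0-x_0^T\theta}{t(\theta)}\Big)-b\Big\}.$$
With $u_0=(y_0-x_0^T\theta^*)/t^*$, differentiation yields
$$\frac{\lambda}{\beta_j^2}\mathrm{IF}(P_0,W_j,F)=\big[\nabla^2t(\theta^*)\,\mathrm{IF}(P_0,T_W,F)\big]_j+\frac{\partial_jt(\theta^*)}{\mu}\{\rho(u_0)-b-u_0\psi(u_0)\}-\frac{\psi(u_0)x_{0j}}{\mu}.$$
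The first two terms on the right are bounded. The last is unbounded, since $u_0$ can be held at a value with $\psi(u_0)\neq0$ while $x_{0j}\to\infty$. □

### 6.4 Proof of Theorem 5.1

The lower bound combines a constraint specific to the garrote with the Bayesian argument for local asymptotic minimax bounds (Hájek, 1972). For contiguity and Le Cam's third lemma, see van der Vaart (1998, Chapter 6).

Let $\widehat\sigma$ be the empirical scale and $N_i=(Y_i-X_i^T\beta)/\sigma$. Define
$$\zeta_n=\frac{\Sigma_{\mathcal S}^{-1/2}}{\sqrt n}\sum_iN_iX_{i\mathcal S},\qquad \xi_n=\frac{\Sigma_{\mathcal S}^{-1/2}}{\mu\sqrt n}\sum_i\psi(N_i)X_{i\mathcal S},\qquad z(\theta)=\frac{\sqrt n}{\sigma}\Sigma_{\mathcal S}^{-1/2}\{\Sigma(\theta-\beta)\}_{\mathcal S}.$$
Projection on the span of the relevant covariates gives
$$n\|\theta-\beta_h\|_\Sigma^2/\sigma^2\ge\|z(\theta)-h\|^2,\tag{12}$$
with equality when $\theta_{\mathcal N}=0$.

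The log likelihood ratio of $\beta_h$ to $\beta$ is $h^T\zeta_n-\frac12h^TJ_nh$, where $J_n$ depends only on the covariates and tends to $I$. Bounded sequences $h$ therefore give contiguous laws. Put $\eta_n=\xi_n-\zeta_n$ and $\tau^2=e^{-1}-1$. Under $\beta$, the vectors $\eta_n$ and $\zeta_n$ are uncorrelated. The central limit theorem and the third lemma give, under $\beta_h$ and along every bounded sequence $h$,
$$(\zeta_n-h,\ \eta_n)\xrightarrow{D}(\mathbf N',\ \tau\mathbf N),\tag{13}$$
with $\mathbf N$ and $\mathbf N'$ independent standard normal vectors.

**Lemma 6.3.** *Under $\beta$, and hence under contiguous laws, $\sup_\theta|\widehat\sigma(\theta)/t(\theta)-1|\to0$ in probability. If $\theta_n\to\beta$ in probability, then*
$$-\sqrt n\,\Sigma_{\mathcal S}^{-1/2}\nabla_{\mathcal S}\widehat\sigma(\theta_n)=\xi_n-z(\theta_n)+o_P(1+\sqrt n\|\theta_n-\beta\|).\tag{14}$$

*Proof of Lemma 6.3.* The functions $\rho\{(y-x^T\theta)/v\}$ form a bounded VC-subgraph class. Their empirical means therefore converge uniformly to $g(t(\theta)/v)$. Since $g$ is strictly increasing and $g(1)=b$, the first claim follows.

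On compact sets of $(\theta,v)$ with $v>0$, the derivatives of these functions up to order two are bounded by a multiple of $1+\|x\|^2$. Their empirical means also converge uniformly. The limiting derivative in $v$ at $v=t(\theta)$ is $-\mu/t(\theta)\neq0$. By implicit differentiation, $\widehat\sigma$ is twice continuously differentiable near $\beta$ with probability tending to one, and its Hessian converges uniformly there to $\nabla^2t$. Note that $\nabla^2t(\beta)=\Sigma/\sigma$.

With $\widehat N_i=\sigma N_i/\widehat\sigma(\beta)$,
$$-\nabla\widehat\sigma(\beta)=\sum_i\psi(\widehat N_i)X_i\Big/\sum_i\widehat N_i\psi(\widehat N_i).$$
The denominator is $n\{\mu+o_P(1)\}$. Given the errors, $n^{-1/2}\sum_i\{\psi(\widehat N_i)-\psi(N_i)\}X_i$ is centred normal with covariance tending to zero. This proves (14) at $\theta_n=\beta$, and integrating the Hessian gives the general case. □

*Proof of Theorem 5.1.* For parts 1 and 2 respectively, let
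$$\mathcal K=\Sigma_{\mathcal S}^{-1/2}D[0,\infty)^s\qquad\text{or}\qquad \mathcal K=[0,\infty)\cdot\Sigma_{\mathcal S}^{-1/2}(1/\beta_j)_{j\in\mathcal S}.$$
The polar of the first cone is $-\mathcal C$, so Moreau's decomposition gives $E\operatorname{dist}^2(\mathbf N,\mathcal K)=\delta$. For the ray, this expectation is $s-\frac12$. It suffices to show in both cases that the minimum risk is
$$s+\tau^2E\operatorname{dist}^2(\mathbf N,\mathcal K).\tag{15}$$

**1. The constraint.** Fix $h$ and $L$, and consider the event that the truncated loss is below $L$. On this event $\widehat\beta_n-\beta=O(n^{-1/2})$. For large $n$, both $\widehat\beta_n$ and $w_n$ then have the signs of $\beta$ on $\mathcal S$. Stationarity and (14) give
$$\xi_n-z(\widehat\beta_n)=\sqrt n\lambda_n\Sigma_{\mathcal S}^{-1/2}(1/w_{nj})_{j\in\mathcal S}+o_P(1).$$
The leading term lies in the first cone. If $w_n$ is consistent, the equation implies $\sqrt n\lambda_n=O_P(1)$ on this event, so the leading term is within $o_P(1)$ of the ray.

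Let $z_n'$ be the projection of $z(\widehat\beta_n)$ on $\xi_n-\mathcal K$. This statistic does not depend on $h$. Put $\ell(x)=\min(L,\|x\|^2)$. By (12), the truncated loss is at least $\ell(z_n'-h)-o_P(1)$ on the event considered. Outside that event the truncated loss equals $L$, so the same bound holds.

**2. The lower bound.** Give $h$ the prior $N_s(0,\alpha I)$ and put $v=\alpha/(1+\alpha)$. The posterior is $N_s(V_n\zeta_n,V_n)$, where $V_n=(J_n+\alpha^{-1}I)^{-1}\to vI$. The function
$$\phi(r)=E\ell(r\mathbf e_1+\sqrt v\,\mathbf N')$$
is bounded, Lipschitz and nondecreasing for $r\ge0$. The posterior expectation of $\ell(z_n'-h)$ is therefore
$$\phi(\|z_n'-v\zeta_n\|)+o_P(1)\ge\phi\{\operatorname{dist}(\xi_n-v\zeta_n,\mathcal K)\}+o_P(1).$$
By (13), under the prior mixture, $\xi_n-v\zeta_n=\eta_n+(1-v)\zeta_n$ converges in law to $N_s(0,(\tau^2+1-v)I)$. By dominated convergence, the lower limit of the Bayes risk of $\widehat\beta_n$ is at least
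$$E\phi\big\{(\tau^2+1-v)^{1/2}\operatorname{dist}(\mathbf N,\mathcal K)\big\}.$$
The supremum of the risk over $\|h\|\le K$ is at least the Bayes risk minus $L\,P(\|h\|>K)$. Letting $K$, then $\alpha$, then $L$ tend to infinity shows that $R$ is at least (15).

**3. Attainment.** Select the covariates whose full least squares coefficients exceed $n^{-1/4}$ in absolute value, and let $\bar\beta$ be the least squares refit. With probability tending to one, $\operatorname{sign}\bar\beta=\operatorname{sign}\beta$. We work on this event, on which $\mathcal S$ and $D$ can be read from the data.

Put $\widehat a=-\nabla_{\mathcal S}\widehat\sigma(\bar\beta)$. Since $z(\bar\beta)=\zeta_n+o_P(1)$, equation (14) gives
$$\sqrt n\,\Sigma_{\mathcal S}^{-1/2}\widehat a=\eta_n+o_P(1).$$
The following projections use the inner product defined by $(n^{-1}\sum_iX_{i\mathcal S}X_{i\mathcal S}^T)^{-1}$.

- For part 1, let $a$ be the projection of $\widehat a$ on $D[0,\infty)^s$. Take $\lambda_n=n^{-1/2}$, $w_{nj}=\lambda_n/(a_j+D_{jj}/n)$ for $j\in\mathcal S$, and $w_{nj}=0$ otherwise.
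- For part 2, let $\widehat\lambda(1/\bar\beta_j)_{j\in\mathcal S}$ be the projection of $\widehat a$ on the ray generated by $(1/\bar\beta_j)_{j\in\mathcal S}$. Take $w_n=\bar\beta$ and $\lambda_n=\widehat\lambda+1/n$.

In both cases the slope $a_n=(\lambda_n/w_{nj})_{j\in\mathcal S}$ satisfies
$$\sqrt n\,\Sigma_{\mathcal S}^{-1/2}a_n=\Pi_{\mathcal K}\eta_n+o_P(1).$$
Comparison with the feasible point $\beta$ gives $\widehat\sigma(\widehat\beta_n)\le\widehat\sigma(\beta)+o_P(1)$. By Lemma 6.3, $\widehat\beta_n$ is consistent, so its support is $\mathcal S$ with probability tending to one. Stationarity and (14) give first $\widehat\beta_n-\beta=O_P(n^{-1/2})$ and then
$$z(\widehat\beta_n)=\zeta_n+\eta_n-\Pi_{\mathcal K}\eta_n+o_P(1).$$
By contiguity this holds along every bounded sequence $h$. Equations (12) and (13) show that $R$ equals (15).

**4. The average over signs.** This identity is a special case of the result of Klivans and Swartz (2011) on hyperplane arrangements. We include a direct proof.

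Let $v_j$ be the columns of $\Sigma_{\mathcal S}^{1/2}$. For $J\subset\mathcal S$, write $\Pi_J\mathbf N=\sum_{j\in J}\omega_jv_j$ for the projection on the span of the columns in $J$. Almost surely, all $\omega_j$ with $j\in J$ and all $v_j^T(\mathbf N-\Pi_J\mathbf N)$ with $j\notin J$ are nonzero. The projection on $\mathcal C$ then has positive coefficients exactly on $J$ if and only if
$$D_{jj}\omega_j>0\quad(j\in J),\qquad D_{jj}v_j^T(\mathbf N-\Pi_J\mathbf N)<0\quad(j\notin J),$$
and in that case it equals $\Pi_J\mathbf N$. Each $J$ determines one $D$, and each $D$ determines one $J$. Hence
$$\sum_D\|\Pi_{\mathcal C}\mathbf N\|^2=\sum_J\|\Pi_J\mathbf N\|^2.$$
The expectation of the right side is $\sum_J|J|=s2^{s-1}$, which proves part 3. □
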